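\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\alg}{\textsf{CHARLES}}

\begin{document}

\title{One Gradient per Client: A Short Convergence Proof for Channel-Quality-Adaptive Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning (OTA-FL), errors in channel state information (CSI) distort the sum of updates that reaches the server. Mao, Yang, Qiu, Liu, and Yener quantified this effect in a non-convex convergence bound for their \alg{} algorithm. In this paper, we give a short, self-contained proof of that bound, with the same constants and for every learning rate $\eta\le 1/L$. We observe that a round of \alg{} is an average of steps that each use one stochastic gradient per client. By convexity, it suffices to analyze one such step. This removes the sums over local steps from the estimates, and it avoids a variance inequality in the original proof that can fail. Two examples show that the conventions on channel noise and step counts, which the original proof uses implicitly, cannot be dropped.
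\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning (FL) trains a shared model on data that stay with the clients \cite{mcmahan}. In OTA-FL, the clients send analog updates at the same time, and the wireless channel adds them \cite{amiri}. To obtain the intended sum, each client divides its signal by its channel gain. When the gain is only estimated, every update arrives with a multiplicative error.

Mao \emph{et al.} \cite{charles} proposed \alg{} for this setting. Its clients run different numbers of local stochastic gradient descent (SGD) steps, normalize by those numbers, and invert their estimated channels. The main theorem of \cite{charles} bounds the expected squared gradient norm by five explicit error terms.

The proof in \cite{charles} carries a double sum, over clients and local steps, through a calculation of more than thirty displayed lines. The inner sum is also a real obstacle. Noise from an early local step moves the later iterates, so the accumulated noise is correlated with the accumulated exact gradients. We remove this sum before estimating anything. Our contributions are the following:
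\begin{itemize}
\item We prove \cite[Theorem~1]{charles} with four short inequalities and no auxiliary lemma. The gradient noise enters only through the variance of a sum of independent vectors, one per client.
\item The same lines give a smaller local update error, as well as the perfect-CSI bound of \cite{acpc}.
\item We show by example that the correlation above invalidates one step of the original proof, and we identify two conventions without which the bound is false.
\end{itemize}

\begin{table*}[t]
\caption{The two proofs of the convergence bound.}
\label{tab:compare}
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Ingredient} & \textbf{Mao \emph{et al.} \cite{charles}} & \textbf{This paper}\\
\hline
Sums over local steps & Carried through the noise and bias estimates & Removed once, by convexity\\
\hline
Gradient noise & Separated along whole trajectories (see Example~\ref{ex:cross}) & A sum of $m$ independent centered vectors\\
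\hline
Bias & Split over clients, then steps, then error sources & Split once, into $2m$ vectors\\
\hline
CSI distortion & Factored out of expectations by independence & Constant after conditioning\\
\hline
\end{tabular}
\end{table*}

\section{Related Work}\label{sec:related}

The analysis in \cite{charles} builds on the perfect-CSI analysis of Yang \emph{et al.} \cite{acpc}. Normalizing by the number of local steps goes back to FedNova \cite{fednova}. In \cite{roar,personal}, the adaptive design and its convergence bound were extended to systems with reflecting surfaces. In \cite{ma}, an imperfect-CSI bound was obtained for a multi-antenna server, with equal step counts and different assumptions.

Most of our ingredients are standard. Telescoping a smoothness inequality is the usual route to non-convex SGD bounds \cite{ghadimi}. Our treatment of a single biased step follows the modified descent lemma of Ajalloeian and Stich \cite{biased}. Bounding local drift by the second moment of the gradients is familiar from local SGD \cite{stich,yu}. The division of the bias into drift and CSI error is taken from \cite{charles}. We prove each of these steps where we use it.

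The correlation along a local trajectory is also known. A common remedy, used for example in \cite{scaffold}, separates gradients from noise at the price of a factor of two. Inserted into the proof in \cite{charles}, it requires $\eta\le 1/(2L)$. Closer to our argument, Chen and Bozorgasl \cite[App.~B]{reed} apply convexity over a common local step index in a noncoherent OTA-FL scheme. They treat the linear and quadratic terms of the smoothness inequality separately, and they require equal step counts and an effective server step of at most $1/(8L)$.

Our addition is to apply convexity to the \emph{whole} smoothness bound, with a \emph{separate} step index for each client. Keeping the bound whole preserves the range $\eta\le1/L$. Separate indices accommodate unequal step counts while retaining the variance reduction across clients. We are not aware of an earlier proof of the theorem along these lines. Table~\ref{tab:compare} compares our proof with the original one.

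\section{System Model}\label{sec:model}

We use the model of \cite{charles} and make its conventions explicit.

\subsection{Federated Learning Model}

There are $m$ clients with possibly non-convex losses $F_i:\R^d\to\R$ and weights $\alpha_i\ge0$ that sum to one. The objective $F=\sum_i\alpha_iF_i$ has a minimizer $\x_*$, and the initial model $\x_0$ is fixed. In round $t$, client $i$ sets $\x^i_{t,0}=\x_t$ and takes $\tau_t^i\ge1$ steps
\begin{equation}\label{eq:sgd}
\x^i_{t,k+1}=\x^i_{t,k}-\eta\,\g^i_{t,k},\qquad
\g^i_{t,k}=\nabla F_i(\x^i_{t,k},\xi^i_{t,k}),
\end{equation}
where $\xi^i_{t,k}$ is a fresh sample of its data.

\subsection{Communication Model}\label{subsec:channel}

The downlink is exact. On the uplink, client $i$ sends $\z_t^i$ and the server observes $\sum_i h_t^i\z_t^i+\w_t$, which it divides by a factor $\beta_t>0$. The client knows an estimate $\hh_t^i\ne0$ of the gain $h_t^i\in\mathbb{C}$. We need no particular distribution for either.

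Let $\E_t$ denote expectation conditioned on all earlier rounds and on the current values of $h_t^i$, $\hh_t^i$, $\tau_t^i$ (for all $i$) and $\beta_t$. Under this conditioning, we assume:
\begin{enumerate}
\item[(C1)] The noise is centered, and $\E_t\|\w_t\|^2\le\sigma_c^2$.
\item[(C2)] The samples of round $t$ follow their clients' data distributions, and they and $\w_t$ are mutually independent.
\end{enumerate}
Thus $\sigma_c^2$ is the \emph{total} noise power. This is how it enters the proof in \cite{charles}, although the model there describes it as a variance per coordinate. By (C2), the step counts may depend on the past and on the current channels, but not on the current samples. The proof in \cite{charles} treats them as constants and assumes that samples, noise, and CSI errors are independent. Section~\ref{sec:examples} shows that neither convention can be dropped.

\section{The \alg{} Algorithm and Its Convergence}\label{sec:alg}

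In \alg{}, the transmitted signal is
\[
\z_t^i=\frac{\beta_t\alpha_i}{\tau_t^i\hh_t^i}\big(\x^i_{t,\tau_t^i}-\x_t\big).
\]
The server adds its scaled observation to the model, so
\begin{equation}\label{eq:update}
\x_{t+1}=\x_t-\eta\bu_t+\frac{\w_t}{\beta_t},\quad
\bu_t=\sum_{i=1}^m\frac{\alpha_ir_t^i}{\tau_t^i}\sum_{k=0}^{\tau_t^i-1}\g^i_{t,k}.
\end{equation}
Here $r_t^i=h_t^i/\hh_t^i$ if pairs of real coordinates are identified with complex symbols, and $r_t^i=\operatorname{Re}(h_t^i/\hh_t^i)$ if the server keeps the real part of its observation. We cover both cases, using the real inner product and the inequalities
\begin{equation}\label{eq:ratio}
|r_t^i|\le\big|h_t^i/\hh_t^i\big|,\qquad
|1-r_t^i|\le\big|1-h_t^i/\hh_t^i\big|.
\end{equation}

\subsection{Perfect CSI}

If $\hh_t^i=h_t^i$, then $r_t^i=1$ and \eqref{eq:update} is the update studied in \cite{acpc}. Its bound will follow in Corollary~\ref{cor:refine}.

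\subsection{Imperfect CSI}

The assumptions are those of \cite{charles}. Each is imposed for every client $i$ and all $\x,\y\in\R^d$, with $\xi$ a sample of that client's data.

\begin{assum}[Smoothness]\label{as:smooth}
For some $L>0$, we have $\|\nabla F_i(\x)-\nabla F_i(\y)\|\le L\|\x-\y\|$.
\end{assum}

\begin{assum}[Mean and Variance]\label{as:var}
We have $\E\nabla F_i(\x,\xi)=\nabla F_i(\x)$ and $\E\|\nabla F_i(\x,\xi)-\nabla F_i(\x)\|^2\le\sigma^2$.
\end{assum}

\begin{assum}[Second Moment]\label{as:moment}
We have $\E\|\nabla F_i(\x,\xi)\|^2\le G^2$.
\end{assum}

\begin{theorem}[Convergence Bound of Mao \emph{et al.}]\label{thm:main}
Suppose Assumptions~\ref{as:smooth}--\ref{as:moment} hold and $0<\eta\le1/L$. Then, for every $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}&\E\|\nabla F(\x_t)\|^2
\le\underbrace{\frac{2(F(\x_0)-F(\x_*))}{T\eta}}_{\text{optimization}}
+\underbrace{\frac{L\sigma_c^2}{\eta\beta^2}}_{\text{noise}}\nonumber\\
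&+\underbrace{2mL^2\eta^2G^2\sum_{i=1}^m\alpha_i^2\tau_i^2}_{\text{local update}}\nonumber\\
&+\underbrace{\frac{L\eta\sigma^2}{T}\sum_{t=0}^{T-1}\sum_{i=1}^m\alpha_i^2\,\E\bigg|\frac{h_t^i}{\hh_t^i}\bigg|^2}_{\text{statistical}}\nonumber\\
&+\underbrace{\frac{2mG^2}{T}\sum_{t=0}^{T-1}\sum_{i=1}^m\alpha_i^2\,\E\bigg|1-\frac{h_t^i}{\hh_t^i}\bigg|^2}_{\text{channel estimation}},\label{eq:main}
\end{align}
where $\tau_i^2=\frac1T\sum_{t<T}\E[(\tau_t^i)^2]$ and $\beta^{-2}=\frac1T\sum_{t<T}\E[\beta_t^{-2}]$. In particular, $\min_{0\le t<T}\E\|\nabla F(\x_t)\|^2$ obeys the same bound.
\end{theorem}

\begin{proof}[Proof Sketch]
Smoothness bounds the change in $F$ by a convex quadratic function of $\bu_t$. The vector $\bu_t$ is the average of $\sum_i\alpha_ir_t^i\g^i_{t,k_i}$ over all choices of one index $k_i$ per client, so it is enough to treat one choice. Its $m$ samples are independent of each other and of the $m$ points at which they are used. Their variance gives the statistical error, and the bias gives the local update and channel estimation errors. The complete proof is in Section~\ref{sec:proof}.
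\end{proof}

When $\tau_t^i$ and $\beta_t$ are deterministic and the channels and their estimates are independent of the past, Theorem~\ref{thm:main} is \cite[Theorem~1]{charles}, term for term. The proof also gives three refinements.

\begin{corollary}\label{cor:refine}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] In the definition of $\tau_i^2$, one may replace $(\tau_t^i)^2$ by $(\tau_t^i-1)(2\tau_t^i-1)/6$.
\item[(b)] With perfect CSI, one may replace $2m$ by $m$.
\item[(c)] The sum on the left of \eqref{eq:main} may include $t=T$, with the same factor $1/T$.
\end{enumerate}
\end{corollary}

Part (a) reduces the local update error by a factor of at least three, and to zero when every client takes one step. Part (b) recovers \cite[Theorem~2]{acpc} for $\eta\le1/L$. By part (c), the minimum may equally be taken over $1\le t\le T$.

\section{Examples}\label{sec:examples}

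The proof does not use these examples. The first concerns the step of \cite{charles} that we bypass, and the others concern (C1) and (C2). All have one client and perfect CSI.

\begin{example}[Correlation Within a Round]\label{ex:cross}
Let $\bar\bu_t$ be $\bu_t$ with each $\g^i_{t,k}$ replaced by $\nabla F_i(\x^i_{t,k})$. The passage from (15)--(16) to (17)--(18) in the arXiv version of \cite{charles} amounts to
\[
L\eta\,\E\|\bu_t\|^2-\E\|\bar\bu_t\|^2\le L\eta\,\E\|\bu_t-\bar\bu_t\|^2.
\]
Take $F(x)=\cos x$ with stochastic gradient $-\sin x+\xi$, where $\xi$ is a uniform sign. Let $L=\eta=1$, and take two local steps from $0$. Then $\bar\bu_t=\frac12\xi_0\sin1$ and $\bu_t-\bar\bu_t=\frac12(\xi_0+\xi_1)$. The left side exceeds the right side by $2\,\E[\bar\bu_t(\bu_t-\bar\bu_t)]=\frac12\sin1>0$.
\end{example}

For the next two examples, let $F(\x)=\frac12\|\x\|^2$ when $\|\x\|\le1$, and $F(\x)=\|\x\|-\frac12$ otherwise. Then $L=1$ and $\|\nabla F(\x)\|=\min\{1,\|\x\|\}$. Take $\|\x_0\|=2$ and $\eta=6/T$, so that the optimization error is $1/2$.

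\begin{example}[Noise per Coordinate]
Use exact gradients ($\sigma=0$, $G=1$), $\tau_t=\beta_t=1$, $T=60$, and $\w_t\sim\mathcal N(\mathbf 0,0.01\,\mathbf I_d)$. Reading $\sigma_c^2$ as $0.01$ would make the right side of \eqref{eq:main} equal to $0.62$ in every dimension. However, $\|\x_t\|\ge\|\sum_{s<t}\w_s\|-8$, which tends to infinity in probability as $d\to\infty$ for $1\le t\le T$. Hence $\min_{0\le t\le T}\E\|\nabla F(\x_t)\|^2\to1$.
\end{example}

\begin{example}[Step Counts Chosen from Current Samples]
Let $d=1$, $x_0=2$, $\sigma_c=0$, and $\beta_t=|h_t|$. Use the stochastic gradient $\xi F'(x)$, where $\xi=48$ with probability $1/48$ and $\xi=0$ otherwise. Then $\sigma^2=47$ and $G^2=48$ are valid constants. Suppose the client stops at the first $\tau\ge1$ for which its signal meets the power constraint $|z_t|^2\le4\eta^2$, that is, its average gradient has magnitude at most $2$.

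If $\tau_t>n$, the first $n$ samples average more than $2$. They lie in $[0,48]$ and have mean $1$, so Hoeffding's inequality bounds this probability by $\exp(-2n/48^2)$. Thus $\E[\tau_t^2]$ is bounded uniformly in $t$ and $T$, and the right side of \eqref{eq:main} is $1/2+O(1/T)$.

On the other hand, a round moves the model by at most $2\eta$, and does not move it when the first sample is zero. For $t\le T$, this gives $\E|x_t-2|\le2\eta T/48=1/4$. By Markov's inequality, $x_t\ge1$ with probability at least $3/4$. Therefore $\min_{0\le t\le T}\E|F'(x_t)|^2\ge3/4$, and the bound fails for large $T$.
\end{example}

\section{Conclusion}

We have proved the convergence bound for \alg{} by reducing a communication round to one stochastic gradient per client. The reduction keeps the constants and the learning rate range of the original statement, and it makes any estimate of correlations between local steps unnecessary.

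\onecolumn

\section{Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round $t$, write $\g=\nabla F(\x_t)$, and define
\[
Q(\ba)=\|\g\|^2-2\langle\g,\ba\rangle+L\eta\|\ba\|^2.
\]
This function is convex, and $Q(\ba)\le\|\g-\ba\|^2$ because $L\eta\le1$. Assumption~\ref{as:smooth} gives $F(\x_t+\ba)\le F(\x_t)+\langle\g,\ba\rangle+\frac L2\|\ba\|^2$. Apply this to \eqref{eq:update}. Under $\E_t$, the noise is centered and independent of $\bu_t$, so
\begin{equation}\label{eq:descent}
\|\g\|^2+\frac2\eta\big(\E_tF(\x_{t+1})-F(\x_t)\big)\le\E_tQ(\bu_t)+\frac{L\sigma_c^2}{\eta\beta_t^2}.
\end{equation}

\emph{One gradient per client.} The vector $\bu_t$ is the average of $\bu_{\bk}=\sum_i\alpha_ir_t^i\g^i_{t,k_i}$ over all tuples $\bk=(k_1,\dots,k_m)$ with $0\le k_i<\tau_t^i$. By convexity,
\begin{equation}\label{eq:convex}
\E_tQ(\bu_t)\le\operatorname*{avg}_{\bk}\,\E_tQ(\bu_{\bk}).
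\end{equation}
Fix a tuple $\bk$, and put $\y_i=\x^i_{t,k_i}$ and $\bv=\sum_i\alpha_ir_t^i\nabla F_i(\y_i)$.

\emph{Variance.} Under $\E_t$, the point $\y_i$ depends only on the samples that client $i$ draws before step $k_i$. Hence the $m$ samples $\xi^i_{t,k_i}$ are independent of each other and of $(\y_1,\dots,\y_m)$. Given these points, $\bv$ is fixed and $\bu_{\bk}-\bv$ is a sum of $m$ independent centered vectors. By Assumption~\ref{as:var},
\begin{equation}\label{eq:variance}
\E_tQ(\bu_{\bk})=\E_tQ(\bv)+L\eta\,\E_t\|\bu_{\bk}-\bv\|^2
\le\E_t\|\g-\bv\|^2+L\eta\sigma^2\sum_{i=1}^m\alpha_i^2|r_t^i|^2.
\end{equation}

\emph{Bias.} We use $\|\sum_{j=1}^n\ba_j\|^2\le n\sum_{j=1}^n\|\ba_j\|^2$ twice. First, $\x_t-\y_i$ is $\eta$ times a sum of $k_i$ stochastic gradients, so Assumption~\ref{as:moment} gives $\E_t\|\x_t-\y_i\|^2\le\eta^2k_i^2G^2$. Second, $\g-\bv$ is the sum of the $2m$ vectors $\alpha_i(\nabla F_i(\x_t)-\nabla F_i(\y_i))$ and $\alpha_i(1-r_t^i)\nabla F_i(\y_i)$. Each $\nabla F_i$ is $L$-Lipschitz and, by Assumptions~\ref{as:var} and~\ref{as:moment}, has norm at most $G$. Therefore
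\begin{equation}\label{eq:bias}
\E_t\|\g-\bv\|^2\le2mG^2\sum_{i=1}^m\alpha_i^2\big(L^2\eta^2k_i^2+|1-r_t^i|^2\big).
\end{equation}

\emph{Summation.} Chain \eqref{eq:descent}--\eqref{eq:bias}, apply $k_i\le\tau_t^i$ and \eqref{eq:ratio}, and take total expectations. We may assume that the right side of \eqref{eq:main} is finite, in which case each $\E F(\x_t)$ is finite by induction on $t$. Now average over $t=0,\dots,T-1$. The values of $F$ telescope, and $F(\x_T)\ge F(\x_*)$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:refine}]
For (a), the average of $k_i^2$ in \eqref{eq:convex} is exactly $(\tau_t^i-1)(2\tau_t^i-1)/6$. For (b), the $m$ vectors containing $1-r_t^i$ vanish, so \eqref{eq:bias} holds with $m$ in place of $2m$. For (c), replace $F(\x_T)\ge F(\x_*)$ in the last step by the following consequence of smoothness and $L\eta\le1$:
\[
F(\x_T)-\frac\eta2\|\nabla F(\x_T)\|^2\ge F\big(\x_T-\eta\nabla F(\x_T)\big)\ge F(\x_*).\qedhere
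\]
\end{proof}

\end{document}
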